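# Local UNSURE: self-supervised denoising when every image has its own unknown noise covariance

Claude

*Autonomous unpublished manuscript*

## Abstract

UNSURE learns a denoiser from noisy images whose Gaussian noise covariance is only known to belong to a linear family. Its main theorem gives the learned estimator in closed form, provided that one covariance is shared by all images. We remove this assumption and let the covariance change from image to image, with an unknown law and an arbitrary dependence on the clean image. The Lagrange multipliers then become functions. For images of $n$ pixels and bounded signal-to-noise ratio, we prove that the solution is the UNSURE formula with its expectations removed, up to a mean squared distance of order $n^{-1/2}$ per pixel. This order is sharp. We compute the error of the solution, and show that its excess over supervised learning is at most quadratic in the posterior variance. For signals of intrinsic dimension $k$, the excess is $O(k^2/n^2)$, as with a fixed noise level. For block-diagonal noise, each image may have $o(n)$ unknown noise parameters.

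## 1 Introduction

Clean images are unavailable in many applications, and denoisers must then be trained on noisy ones. Stein's unbiased risk estimate (SURE) makes this possible when the noise is Gaussian with known covariance (Stein, 1981). Cross-validation methods need only independent noise across pixels, but they discard the pixel being estimated (Batson and Royer, 2019). The UNSURE method of Tachella, Davies and Jacques (2025) lies between the two. It treats the unknown noise parameters as Lagrange multipliers and nearly matches supervised learning on low-dimensional signals.

The theory of UNSURE assumes that all images have the same noise covariance. Yet datasets mix sensors and exposures, and acquisition settings depend on the scene. In this situation the error of UNSURE can stay bounded away from zero while the supervised error vanishes. A natural repair is to impose the derivative constraints at every input rather than on average. This replaces finitely many linear constraints by a system of partial differential equations, and raises the question of whether that system admits a good denoiser.

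We answer this question with three results.

1. We extend the closed-form solution of UNSURE to random, signal-dependent covariances, with a sharp rate in the dimension. The matrices of the family need not commute.
2. We determine the error of the solution and bound its excess over supervised learning. The signal law needs no smoothness, independence or log-concavity.
3. We extend these results to block-diagonal families whose dimension grows almost linearly with the number of pixels.

### 1.1 Related Work

**UNSURE.** The closest result is Theorem 3 of Tachella et al. (2025), recalled in Section 2; see also Tachella and Davies (2026). For varying noise, those authors suggest evaluating their multiplier on a single image, without an analysis. Our closed form is a variant of that suggestion. Monroy et al. (2026) generalize the UNSURE objective by learning a recorruption map, which may depend on the image.

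**Divergence-Free Networks.** Herbreteau and Meunier (2026) construct networks whose divergence vanishes identically, and show experimentally that they help when the noise level varies across the data. The idea of using pointwise constraints for this purpose is theirs. We are not aware of an earlier formula for the best such denoiser, or of an upper bound on its excess error comparable to ours, even for isotropic noise.

**Blind Denoising With a Known Signal Law.** Kadkhodaie et al. (2026) show that one noisy image reveals its noise level when the signal has low intrinsic dimension. Shen (2026) finds the minimax rate for this task, up to logarithms. Both analyses concern isotropic noise and use the clean distribution. Our estimators use only the noisy one.

**Weighted Estimates.** Our main tool is Lemma 9, which says that a function that nearly satisfies the constraints is close to one that satisfies them exactly. Its proof combines $L^2$ duality, as in Hörmander (1965), and the complex-analytic division argument of Ehrenpreis (1954) and Malgrange (1956), with an average over random subspaces. Our sharpness example is a random code near capacity, in the regime studied by Polyanskiy et al. (2010).

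## 2 UNSURE and Image-Dependent Noise

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|_q$ for the $L^q$ norm of a random variable, and $Df$ for the Jacobian of $f$. Consider a linear family of symmetric $n\times n$ matrices, with a normalized basis:
$$
\mathcal R=\Big\{\Sigma_\eta=\sum_{j=1}^s\eta_j\Psi_j:\ \eta\in\mathbb R^s\Big\},\qquad \operatorname{tr}(\Psi_i\Psi_j)=n\delta_{ij}.
$$
Let $p$ be the density of the noisy image $y$, and let $S=\nabla\log p$ be its score. Suppose first that $y=x+\epsilon$, where $\epsilon\sim\mathcal N(0,\Sigma)$ is independent of $x$ and $\Sigma$ is fixed. Theorem 3 of Tachella et al. (2025) states that the problem
$$
\min_f\max_{\eta\in\mathbb R^s}\ \mathbb E\big[|f(y)-y|^2+2\operatorname{tr}(\Sigma_\eta Df(y))\big]\tag{UNSURE}
$$
has the zero expected divergence solution
$$
f^{\rm ZED}(y)=y+\Sigma_{\bar Q^{-1}\bar v}\,S(y),\qquad \bar Q_{ij}=\tfrac1n\mathbb E\langle\Psi_iS,\Psi_jS\rangle,\quad \bar v_j=\tfrac1n\operatorname{tr}\Psi_j.\tag{1}
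$$
For $\Sigma=\sigma^2I$ and the family of multiples of $I$, their Proposition 2 gives the error per pixel as
$$
\frac{\rm MMSE}{1-{\rm MMSE}/\sigma^2},\tag{2}
$$
where MMSE is the error of the best supervised estimator.

From now on we consider the model
$$
y=x+\epsilon,\qquad \epsilon=\Sigma^{1/2}z,\qquad \Sigma=\Sigma_\theta .
$$
The pair $(x,\theta)$ has an **arbitrary unknown joint law**, and $z\sim\mathcal N(0,I)$ is independent of it. The *isotropic case* is $s=1$, $\Psi_1=I$, $\theta=\sigma^2$. We make the following assumption throughout.

**Assumption A.** For some $K\ge1$,
$$
\|\Psi_j\|_{\rm op}\le K,\qquad K^{-1}I\preceq\Sigma\preceq KI\ \text{ a.s.},\qquad \mathbb E\,e^{|x|^2/K}\le e^n .
$$

The first condition holds for isotropic noise, for one level per colour channel, and for stationary noise with finitely many taps. The last holds whenever $|x|^2\le Kn$. None of our estimators uses $K$. The letters $c,C$ denote positive constants depending only on $s$ and $K$.

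Define
$$
R(f)=\tfrac1n\mathbb E|f(y)-x|^2,\qquad m(y)=\mathbb E[x\mid y],\qquad r(y)=\tfrac1n\mathbb E\big[|x-m(y)|^2\mid y\big].
$$
Thus $r$ is the posterior variance per pixel, and ${\rm MMSE}=R(m)=\mathbb E\,r$. A constant multiplier is inadequate in this model.

**Proposition 1.** *In the isotropic case, the estimator (1) satisfies*
$$
R(f^{\rm ZED})\ge\mathbb E\sigma^2-(\mathbb E\sigma^{-2})^{-1}-C({\rm MMSE}+n^{-1}).
$$

The gap between the arithmetic and harmonic means is positive unless $\sigma$ is constant.

## 3 Local UNSURE

We let the multiplier depend on the image:
$$
\min_{f\in L^2(p)}\ \sup_{\eta\in C_c^\infty(\mathbb R^n;\mathbb R^s)}\ \mathbb E\big[|f(y)-y|^2+2\operatorname{tr}(\Sigma_{\eta(y)}Df(y))\big].\tag{L-UNSURE}
$$
Derivatives are understood as distributions. The supremum is finite exactly on the space of divergence-free estimators
$$
\mathcal S=\{f\in L^2(p;\mathbb R^n):\ \operatorname{tr}(\Psi_jDf)=0,\ j=1,\dots,s\}.
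$$

**Proposition 2.** *Every $f\in\mathcal S$ satisfies $nR(f)=\mathbb E|f(y)-y|^2-\mathbb E\operatorname{tr}\Sigma$. Problem (L-UNSURE) has a unique solution $f^{\rm DF}$. It is the orthogonal projection onto $\mathcal S$ of both the identity map and $m$.*

To describe this projection, remove the expectations from (1):
$$
Q_{ij}(y)=\tfrac1n\langle\Psi_iS(y),\Psi_jS(y)\rangle,\qquad v_j(y)=-\tfrac1n\langle y,\Psi_jS(y)\rangle .
$$
Indeed $\mathbb EQ=\bar Q$ and, by integration by parts, $\mathbb Ev=\bar v$. With $Q^\dagger$ the pseudoinverse, set
$$
f^{\rm loc}(y)=y+\Sigma_{Q(y)^\dagger v(y)}\,S(y).\tag{3}
$$
Equivalently, $f^{\rm loc}(y)$ is the residual of the least squares regression of $y$ on $\Psi_1S(y),\dots,\Psi_sS(y)$. Our main result is the following.

**Theorem 3.** *For every law of $(x,\theta)$ satisfying Assumption A, the following hold.*

*(i) The solution of (L-UNSURE) satisfies*
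$$
\tfrac1n\mathbb E|f^{\rm DF}(y)-f^{\rm loc}(y)|^2\le Cn^{-1/2}.
$$

*(ii) Its error satisfies*
$$
\Big|R(f^{\rm DF})-\mathbb E\big[v^\top Q^\dagger v-\tfrac1n\operatorname{tr}\Sigma\big]\Big|\le Cn^{-1/2}.
$$

*(iii) The excess over supervised learning satisfies*
$$
R(f^{\rm DF})-{\rm MMSE}\le C(\mathbb E\,r^2+n^{-2}),\qquad R(f^{\rm loc})-{\rm MMSE}\le C(\mathbb E\,r^2+n^{-1}).
$$

For isotropic noise, part (ii) amounts to applying (2) to each image and then averaging.

**Proposition 4.** *In the isotropic case, let $\tau(y)=\mathbb E[\sigma^2\mid y]$. There is $c>0$ such that $\mathbb P(1-r/\tau<c)\le Cn^{-1/2}$ and*
$$
\Big|R(f^{\rm DF})-\mathbb E\,\frac{r}{\max(1-r/\tau,\ c)}\Big|\le Cn^{-1/2}.
$$

The rate in part (i) cannot be improved.

**Proposition 5.** *For all large $n$, there is an isotropic model satisfying Assumption A with $K=4$ for which $\frac1n\mathbb E|f^{\rm DF}-f^{\rm loc}|^2\ge cn^{-1/2}$.*

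Appendix B proves Proposition 5, and Appendix A proves the other statements. We record some consequences.

1. **Consistency.** Since $\mathbb Er^2\le(\mathbb Er\,\mathbb Er^3)^{1/2}\le C\sqrt{\rm MMSE}$, both estimators have vanishing error as $n\to\infty$ whenever supervised learning does.

2. **Low-dimensional signals.** Suppose that $x$ lies within distance $\sqrt k$ of a fixed set of at most $e^k$ points, where $k\ge1$. Then $\mathbb Er^2\le Ck^2/n^2$ (Appendix A.5), so
$$
R(f^{\rm DF})\le{\rm MMSE}+Ck^2/n^2 .
$$
This is the order that (2) gives for a fixed noise level when ${\rm MMSE}\asymp k/n\ll1$.

3. **Comparison with earlier estimators.** Let $x$ have one nonzero entry, equal to $\pm\sqrt n$, with uniform position and sign. Let $\sigma^2$ be independent and uniform on $\{1,2\}$. The best cross-validation estimator is zero by symmetry, and has error $1$. UNSURE has error at least $1/6-o(1)$ by Proposition 1. The error of $f^{\rm DF}$ tends to zero and is within $O(\log^2n/n^2)$ of the MMSE.

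4. **The excess is unavoidable.** Let $x\mid(a,\sigma)\sim\mathcal N(0,a^2I)$ with $a$ bounded. Pure noise of variance $a^2+\sigma^2$ produces the same $p$, so $f^{\rm DF}=0$ by Proposition 2. If $R_0(f)$ denotes the error on that pure noise, the triangle inequality gives
$$
\sqrt{R(f)}\ge\sqrt{R(f^{\rm DF})}-\sqrt{R_0(f)}\quad\text{for every }f .
$$
Hence a method that uses only $p$ and has vanishing error on pure noise cannot asymptotically improve on Proposition 4 for these signals. For $a^2=\beta\sigma^2$ with $\beta\le1$, the excess error of $f^{\rm DF}$ is $\frac{\beta^2}{1+\beta}\mathbb E\sigma^2\asymp\mathbb Er^2$, matching part (iii).

### 3.1 Beyond a Fixed Number of Noise Parameters

Noise can also vary within an image. Split the coordinates, in any fixed orthonormal basis, into $n/b$ blocks of size $b$, such as spatial tiles or frequency bands. Let $\mathcal R$ be the direct sum of one $s$-dimensional family per block, so that each image has $sn/b$ unknown parameters.

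**Corollary 6.** *Suppose that each block $B$ satisfies Assumption A in dimension $b$, with $|x_B|^2\le Kb$ almost surely. Then Theorem 3 holds with two changes to its right-hand sides: $n$ is replaced by $b$, and $\mathbb Er^2$ is replaced by the average over blocks of $\mathbb Er_B^2$, where $r_B=\frac1b\mathbb E[|x_B-m_B|^2\mid y]$. The constants do not depend on the number of blocks.*

For $b=1$, (L-UNSURE) is cross-validation. The remainders vanish as soon as $b\to\infty$, however slowly.

## 4 Method

Theorem 3 describes the population limits of two procedures.

**Constrained training.** One minimizes $\mathbb E|f(y)-y|^2$ over $\mathcal S$. For isotropic noise, the networks of Herbreteau and Meunier (2026) parametrize a subset of this space.

**Local UNSURE via score.** One learns the score of the noisy data, as in Kim and Ye (2021), and applies (3). This takes one score evaluation and one $s\times s$ linear system per image.

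## 5 Limitations

Like the theorem it extends, our analysis concerns population objectives and unrestricted function classes. We give no finite-sample bounds or experiments. Unlike (1), formula (3) is approximate and needs Assumption A. Our constants grow quickly with $s$ and $K$. If the covariance is known to be the same for all images, UNSURE imposes fewer constraints and is at least as accurate as $f^{\rm DF}$.

## 6 Conclusion

In high dimension, the closed form of UNSURE and its quadratic excess error do not require a shared noise covariance. Both extend to an unknown, signal-dependent covariance for each image, once the constraints are imposed pointwise.

## A Proofs

### A.1 Preliminaries and Proposition 2

Let $\phi_\Sigma$ be the density of $\mathcal N(0,\Sigma)$, and put $\xi=-\Sigma^{-1}\epsilon$ and $\bar\theta=\mathbb E[\theta\mid y]$. Differentiation under the integral gives
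$$
S=\mathbb E[\xi\mid y],\qquad DS+SS^\top=\mathbb E[\xi\xi^\top-\Sigma^{-1}\mid y],\qquad Dm=\operatorname{Cov}(x,\xi\mid y).\tag{4}
$$
For fixed $q$, the $L^q$ norms of $x,y,\xi,S,m$ are $O(\sqrt n)$. Jensen's inequality gives $p(y)\ge e^{-C(n+|y|^2)}$, and $\phi_\Sigma\le e^{Cn}$. Therefore $\mathbb E[e^{|x|^2/K}\mid y]\le e^{C(n+|y|^2)}$, which implies
$$
\mathbb E[|x|^q\mid y]\le C_q(n+|y|^2)^{q/2}.\tag{5}
$$

Call a smooth function *tame* if it and all its derivatives have polynomial growth. By (5), the functions $S,m,\bar\theta$ are tame. A cutoff argument gives $\mathbb E\nabla\psi=-\mathbb E\psi S$ for tame $\psi$. Using this twice yields Bochner's identity for a tame vector field $a$:
$$
\mathbb E(\operatorname{div}a+\langle a,S\rangle)^2=\mathbb E\operatorname{tr}\big((Da)^2\big)-\mathbb E\,a^\top(DS)a.\tag{6}
$$

Define
$$
\mathcal Du=\sum_j\Psi_j\nabla u_j,\qquad \delta\eta=\frac{\mathcal D(p\eta)}p=\Sigma_\eta S+\sum_j\Psi_j\nabla\eta_j .
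$$

*Proof of Proposition 2.* The second term of (L-UNSURE) equals $-2\mathbb E\langle f,\delta\eta\rangle$. Thus $\mathcal S$ is the orthogonal complement of $\{\delta\eta:\eta\in C_c^\infty\}$, and $f^{\rm DF}$ is the projection of $y$ onto this closed subspace. By cutoff, $\delta\eta\perp\mathcal S$ for every tame $\eta$. Since
$$
m-y=\mathbb E[\Sigma\xi\mid y]=\delta\bar\theta,
$$
the functions $m$ and $y$ have the same projection. It also follows that $\mathbb E\langle f,\epsilon\rangle=0$ for $f\in\mathcal S$. Expanding $\mathbb E|f-x-\epsilon|^2$ gives the risk identity. ∎

**Lemma 7.** *For fixed $q$ and deterministic $M$ with $\|M\|_{\rm op}\le K^2$,*
$$
\|y^\top MS+\operatorname{tr}M\|_q+\|S^\top MS+\operatorname{tr}(M\,DS)\|_q\le C_q\sqrt n.\tag{7}
$$
*Moreover $\mathbb E|DS|^2\le Cn^{3/2}$. There are constants $c_0,C_0>0$ and an event $G$, determined by $y$, such that $\mathbb P(G^c)\le Cn^{-4}$ and $c_0I\preceq Q\preceq C_0I$ on $G$.*

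*Proof.* By (4), the variables in (7) are the conditional expectations of
$$
x^\top M\xi+(\epsilon^\top M\xi+\operatorname{tr}M)\qquad\text{and}\qquad \xi^\top M\xi-\operatorname{tr}(M\Sigma^{-1}).
$$
Given $(x,\theta)$, these are centred polynomials of degree two in $z$, with variance at most $C(n+|x|^2)$. Equivalence of moments for Gaussian polynomials and Jensen's inequality give (7).

Let $\ell=\Delta p/p=\operatorname{div}S+|S|^2$, so that $\|\ell\|_2\le C\sqrt n$. We have
$$
\mathbb E\,S^\top(DS)S=\tfrac12\mathbb E\langle S,\nabla|S|^2\rangle=-\tfrac12\mathbb E|S|^2\ell .
$$
Hence (6) with $a=S$ gives $\mathbb E|DS|^2=\mathbb E\ell^2-\frac12\mathbb E|S|^2\ell\le Cn^{3/2}$.

Let $G$ be the event that $|y|^2,|S|^2\le Cn$ and that $|y^\top\Psi_i\Psi_jS+n\delta_{ij}|\le n/(2s)$ for all $i,j$. For $C$ large, the norm bounds fail with exponentially small probability, by the exponential moments of $|x|^2$ and $|z|^2$ and Jensen's inequality. The other conditions fail with probability $O(n^{-4})$, by (7) with $q=8$. On $G$, every unit vector $a\in\mathbb R^s$ satisfies
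$$
n/2\le-\langle\Sigma_ay,\Sigma_aS\rangle\le C\sqrt n\,|\Sigma_aS|\le Cn .
$$
Since $a^\top Qa=|\Sigma_aS|^2/n$, the bounds on $Q$ follow. ∎

**Lemma 8.** *Let $\Lambda=\mathbb E\big[|x-m|^2+|\xi-S|^2+n|\theta-\bar\theta|^2\mid y\big]$. Then $\Lambda\le Cnr+Z$ for some $Z$ with $\|Z\|_2\le C$. Moreover $|\operatorname{tr}(\Psi_jDm)|\le K\Lambda$.*

*Proof.* Let $(x',\theta')$ be a conditionally independent copy of $(x,\theta)$ given $y$, and define $\epsilon',\xi'$ accordingly. The variables $\theta_j-\epsilon^\top\Psi_j\epsilon/n$ have $L^4$ norm $O(n^{-1/2})$, and so do their copies. Also $\epsilon-\epsilon'=x'-x$. On the event $|\epsilon|^2,|\epsilon'|^2\le2Kn$, we therefore have
$$
\sqrt n|\theta-\theta'|\le C|x-x'|+Z_1,\qquad |\xi-\xi'|\le K|x-x'|+C\sqrt n|\theta-\theta'|,
$$
where $\|Z_1\|_4\le C$. The complementary event has probability at most $2e^{-cn}$. It follows that everywhere
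$$
|\xi-\xi'|^2+n|\theta-\theta'|^2\le C|x-x'|^2+Z_2,\qquad\|Z_2\|_2\le C .
$$
Conditioning on $y$ proves the first claim. The second follows from (4) and Cauchy–Schwarz. ∎

### A.2 From approximate to exact constraints

**Lemma 9.** *Let $g:\mathbb R^n\to\mathbb R^n$ be smooth, with $|g|+|Dg|\le A(n+|y|^2)$. Put $h_j=\operatorname{tr}(\Psi_jDg)$. Then, in $L^2(p)$,*
$$
\operatorname{dist}(g,\mathcal S)^2\le\frac Cn\,\mathbb E|h|^2+CA^2\exp(-n^{1/8}/2).
$$

*Proof.* We may assume that $n$ is larger than a constant, since otherwise $\|g\|_2^2\le CA^2$. The functions $\mathcal Du/p$ with $u\in C_c^\infty(\mathbb R^n;\mathbb R^s)$ are dense in $\mathcal S^\perp$. Integration by parts therefore gives
$$
\operatorname{dist}(g,\mathcal S)^2=\sup_u\frac{\big(\int\langle h,u\rangle\,dy\big)^2}{\int|\mathcal Du|^2/p\ dy}.\tag{8}
$$

*Step 1: an inequality in dimension $s^2$.* For $U\in C_c^\infty(\mathbb R^{s\times s};\mathbb R^s)$, put $(\partial U)_k=\sum_j\partial U_j/\partial t_{jk}$. We claim that
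$$
\int|U|^2e^{|t|}\,dt\le C\int|\partial U|^2e^{5s|t|}\,dt.\tag{9}
$$
The Fourier transforms are entire on $\mathbb C^{s\times s}$ and satisfy $\widehat{\partial U}(Z)=iZ^\top\hat U(Z)$.

Fix $Z$, with singular value decomposition $Z=V_1TV_2$. One of the $s+1$ intervals $(\frac l{s+1},\frac{l+1}{s+1})$, $0\le l\le s$, contains no singular value. Let $\varrho$ be its midpoint. For complex $\lambda$ with $|\lambda|=\varrho$, all singular values of $Z+\lambda V_1V_2$ are at least $1/(2s+2)$. The mean value property in $\lambda$, followed by subharmonicity on unit balls, gives
$$
|\hat U(Z)|^2\le C\sup_{|Z'|\le\sqrt s}|\widehat{\partial U}(Z+Z')|^2\le C\int_{|Z'|\le2s}|\widehat{\partial U}(Z+Z')|^2\,dZ'.
$$
Integrate over $\operatorname{Re}Z$ with $\operatorname{Im}Z=\omega$ fixed. By Plancherel's theorem,
$$
\int|U|^2e^{2\langle\omega,t\rangle}dt\le C\int|\partial U|^2e^{2\langle\omega,t\rangle+4s|t|}dt .
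$$
Summing over $\omega\in\{\pm\frac12\}^{s\times s}$ proves (9).

*Step 2: random subspaces.* Let $\nu=(\nu_1,\dots,\nu_s)$ consist of independent $\mathcal N(0,I/n)$ vectors, independent of everything else. Define $W:\mathbb R^{s\times s}\to\mathbb R^n$ by
$$
Wt=\sum_{j,k}t_{jk}\Psi_j\nu_k .
$$
The matrix $W^\top W$ has mean $I$, and its entries have variance $O(1/n)$. Hence the event
$$
\mathcal E=\{\tfrac14I\preceq W^\top W\preceq4I,\ |\nu|\le2\sqrt s\}
$$
has probability at least $1/2$.

Fix $\nu\in\mathcal E$. For $y_0\perp\operatorname{range}W$, put $U(t)=u(y_0+Wt)$. By symmetry of the $\Psi_j$, we have $(\partial U)_k=\langle\nu_k,\mathcal Du\rangle$.

Every Gaussian component of $p$, and hence $p$ itself, satisfies $p(y+a)+p(y-a)\ge2e^{-K|a|^2/2}p(y)$. Averaging over $a=Wt'$ with $|t'|\le1$ shows that
$$
\sup_t\,p(y_0+Wt)e^{5s|t|}\le C\,N(y_0),\qquad N(y_0):=\int p(y_0+Wt')e^{5s|t'|}\,dt'.
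$$
Cauchy–Schwarz and (9) now give, with $h$ and $p$ evaluated at $y_0+Wt$,
$$
\Big(\int\langle h,U\rangle\,dt\Big)^2\le C\Big(N(y_0)\int|h|^2e^{-|t|}dt\Big)\int\frac{|\partial U|^2}p\,dt .
$$

The first factor on the right is a double integral in $t$ and $t'$. Replace $t$ by $t'+t$, use $e^{-|t'+t|}\le e^{|t'|-|t|}$, and put $y=y_0+Wt'$. Since $|t'|\le4|W^\top y|$,
$$
e^{6s|t'|}\le\sum_{\omega\in\Omega}e^{\langle W\omega,y\rangle},\qquad\Omega=\{\pm24s\}^{s\times s}.
$$
Integrating over $y_0$ with Cauchy–Schwarz, we obtain
$$
\Big|\int\langle h,u\rangle dy\Big|\le C\Big(\sum_{\omega\in\Omega}\int e^{-|t|}\,\mathbb E_y\big[e^{\langle W\omega,y\rangle}|h(y+Wt)|^2\big]dt\Big)^{1/2}\Big(\int\frac{\sum_k\langle\nu_k,\mathcal Du\rangle^2}p\,dy\Big)^{1/2}.
$$
Average over $\nu\in\mathcal E$, apply Cauchy–Schwarz again, and use $\mathbb E_\nu\langle\nu_k,\mathcal Du\rangle^2=|\mathcal Du|^2/n$. By (8),
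$$
\operatorname{dist}(g,\mathcal S)^2\le\frac Cn\sum_{\omega\in\Omega}\int e^{-|t|}\,\mathbb E\big[1_{\mathcal E}\,e^{\langle W\omega,y\rangle}|h(y+Wt)|^2\big]dt.\tag{10}
$$

*Step 3: removing the tilt and the shift.* Integrating first over $z$ and then over $\nu$ gives
$$
\mathbb E\,1_{\mathcal E}e^{2\langle W\omega,y\rangle}\le C\,\mathbb Ee^{C|x|^2/n}\le C,
$$
where the last inequality uses Assumption A and Jensen's inequality. Also, $1_{\mathcal E}|h(y+Wt)|^2$ has $L^4$ norm at most $CA^2(n+|t|)^C$, and $\mathbb P(|x|^2>2Kn)\le e^{-n}$. By Hölder's inequality, the regions $|t|>n^{1/8}$ and $|x|^2>2Kn$ contribute at most $CA^2\exp(-n^{1/8}/2)$ to (10).

Fix $\omega$, a point $|t|\le n^{1/8}$, and $(x,\theta)$ with $|x|^2\le2Kn$. Since $W$ is linear in $\nu$, we can write
$$
\langle W\omega,x\rangle=\langle\alpha,\nu\rangle,\qquad\Sigma^{1/2}W\omega+\Sigma^{-1/2}Wt=B\nu,
$$
with $|\alpha|\le C\sqrt n$ and $\|B\|_{\rm op}\le Cn^{1/8}$. Complete the square in $z$, and note that $|\Sigma^{1/2}W\omega|\le C$ on $\mathcal E$. The expectation over $(\nu,z)$ in (10) is then at most $C\,\mathbb E_z[|h(y)|^2L(z)]$, where
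$$
L(z)=\mathbb E_\nu\big[1_{\mathcal E}\exp\big(\langle\alpha,\nu\rangle+\langle B\nu,z\rangle-\tfrac12|B\nu|^2\big)\big].
$$

Let $q=\lceil n^{1/4}\rceil$, and let $\nu^1,\dots,\nu^q$ be independent copies of $\nu$. Then
$$
\mathbb E_zL^q=\mathbb E\Big[\prod_i1_{\mathcal E}(\nu^i)\,\exp\Big(\sum_i\langle\alpha,\nu^i\rangle+\sum_{l<i}\langle B\nu^l,B\nu^i\rangle\Big)\Big].
$$
Integrate out $\nu^q,\dots,\nu^1$ in this order, dropping each indicator when its variable is integrated. At stage $i$, the coefficient of $\nu^i$ is $\alpha+B^\top B\sum_{l<i}\nu^l$. The remaining indicators bound its norm by $C\sqrt n+Cqn^{1/4}\le C\sqrt n$. Since $\nu^i$ has covariance $I/n$, each stage contributes at most a constant $C_1$.

Thus $\mathbb E_zL^q\le C_1^q$, and so $\mathbb E_z[L^21_{L>2C_1}]\le C2^{-q}$. It follows that
$$
\mathbb E_z[|h|^2L]\le2C_1\mathbb E_z|h|^2+C2^{-q/2}(\mathbb E_z|h|^4)^{1/2}.
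$$
The last term is at most $CA^2n^C2^{-q/2}$. Substitution in (10) completes the proof. ∎

### A.3 Proof of Theorem 3

**Part (i).** Choose a smooth compactly supported map $F$ from symmetric $s\times s$ matrices to $\mathbb R^s$ such that $F(M)=M^{-1}\bar v$ whenever $c_0I\preceq M\preceq C_0I$. Since $|\bar v|\le1$, its $C^1$ norm and the radius of its support can be bounded by $C$. Put
$$
\eta(y)=F(Q(y)),\qquad g=y+\Sigma_\eta S .
$$
We have $\nabla Q_{ij}=\frac1nDS(\Psi_i\Psi_j+\Psi_j\Psi_i)S$. When $Q$ lies in the support of $F$, we also have $|\Psi_jS|\le C\sqrt n$. By Lemma 7,
$$
|D\eta|\le C|DS|/\sqrt n,\qquad\mathbb E|D\eta|^2\le C\sqrt n.\tag{11}
$$
Next,
$$
\operatorname{tr}(\Psi_jDg)=n(\bar v-Q\eta)_j+\sum_k\eta_k\big(nQ_{jk}+\operatorname{tr}(\Psi_j\Psi_kDS)\big)+\sum_k\langle\nabla\eta_k,\Psi_j\Psi_kS\rangle .
$$
The first term is bounded by $Cn$ and vanishes on $G$. The second has $L^2$ norm $O(\sqrt n)$ by (7). The third is bounded by $C|DS|$. The sum therefore has second moment $O(n^{3/2})$.

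By (4) and (5), Lemma 9 applies to $g$ with $A\le C$, and gives $\operatorname{dist}(g,\mathcal S)^2\le C\sqrt n$. Put $\tilde g=y+\delta\eta$. Its projection onto $\mathcal S$ is $f^{\rm DF}$, and $\|\tilde g-g\|_2^2\le C\sqrt n$ by (11). Hence
$$
\|\tilde g-f^{\rm DF}\|_2^2=\operatorname{dist}(\tilde g,\mathcal S)^2\le C\sqrt n.\tag{12}
$$

It remains to compare $g$ with $f^{\rm loc}$. On $G$,
$$
|g-f^{\rm loc}|^2=n(v-\bar v)^\top Q^{-1}(v-\bar v),
$$
and $\|v-\bar v\|_2\le Cn^{-1/2}$ by (7). Off $G$, use $|f^{\rm loc}|\le|y|$ and $|g|\le|y|+C\sqrt n$. Together these give $\|g-f^{\rm loc}\|_2\le C$, which proves (i).

**Part (ii).** Since $f^{\rm DF}\perp\delta\eta$ and $\mathbb E\langle y,\delta\eta\rangle=-n\mathbb E\langle\eta,\bar v\rangle$,
$$
\|\tilde g-f^{\rm DF}\|_2^2=\|y-f^{\rm DF}\|_2^2-2n\mathbb E\langle\eta,\bar v\rangle+\|\delta\eta\|_2^2 .
$$
Apply (6) to each row of $\Sigma_\eta$ and sum. By (7) and (11),
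$$
\|\delta\eta\|_2^2=\mathbb E\sum_{j,k}\langle\Psi_j\nabla\eta_k,\Psi_k\nabla\eta_j\rangle-\mathbb E\operatorname{tr}(\Sigma_\eta^2DS)=n\,\mathbb E\,\eta^\top Q\eta+O(\sqrt n).
$$
Combining these identities with (12) gives
$$
\tfrac1n\|y-f^{\rm DF}\|_2^2=\mathbb E[2\langle\eta,\bar v\rangle-\eta^\top Q\eta]+O(n^{-1/2})=\mathbb E[1_G\,\bar v^\top Q^{-1}\bar v]+O(n^{-1/2}).\tag{13}
$$
Replacing $\bar v$ by $v$ costs $O(n^{-1/2})$. The indicator can then be removed, because $0\le v^\top Q^\dagger v\le|y|^2/n$. Proposition 2 gives (ii).

**Part (iii).** By Proposition 2, $n(R(f^{\rm DF})-{\rm MMSE})=\operatorname{dist}(m,\mathcal S)^2$. By (4) and (5), Lemma 9 applies to $m$ with $A\le C$. With Lemma 8, it gives
$$
\operatorname{dist}(m,\mathcal S)^2\le\frac Cn(\mathbb E\Lambda^2+1)\le C(n\,\mathbb Er^2+n^{-1}).
$$

For $f^{\rm loc}$, let $P=P(y)$ be the orthogonal projector onto the span of the vectors $\Psi_jS(y)$, so that $f^{\rm loc}=(I-P)y$. Write
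$$
m-y=\Sigma_{\bar\theta}S+w,\qquad w=\mathbb E[\Sigma_{\theta-\bar\theta}(\xi-S)\mid y].
$$
Then $|w|^2\le C\Lambda^2/n$, and $f^{\rm loc}-m=-(I-P)w-Pm$. On $G$, we have $|Pm|^2\le\frac Cn\sum_j(m^\top\Psi_jS)^2$. By (4),
$$
m^\top\Psi_jS=\mathbb E[x^\top\Psi_j\xi\mid y]-\operatorname{tr}(\Psi_jDm).
$$
The first term has $L^2$ norm $O(\sqrt n)$, and the second is bounded by $K\Lambda$. Finally, $\mathbb E\,1_{G^c}|m|^2\le C$. Thus $\|f^{\rm loc}-m\|_2^2\le C+C\mathbb E\Lambda^2/n$, and Lemma 8 concludes the proof. ∎

### A.4 Isotropic noise

*Proof of Proposition 1.* By (4) and Lemma 8,
$$
\mathbb E\langle\epsilon,S\rangle=-n+\mathbb E\operatorname{tr}Dm=-n+O(\mathbb E\Lambda),\qquad\mathbb E|S|^2=n\,\mathbb E\sigma^{-2}+O(\mathbb E\Lambda).
$$
The multiplier in (1) is $\eta=n/\mathbb E|S|^2$. Since $\mathbb E\langle y,S\rangle=-n$, Cauchy–Schwarz gives $\eta\le\mathbb E|y|^2/n\le C$. Hence
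$$
R(f^{\rm ZED})=\mathbb E\sigma^2-2\eta+\eta^2\mathbb E\sigma^{-2}+O({\rm MMSE}+n^{-1}).
$$
Minimizing the quadratic in $\eta$ gives the claim. ∎

*Proof of Proposition 4.* Put
$$
\kappa=\Delta\tau+2\langle S,\nabla\tau\rangle=\frac{\Delta(p\tau)-\tau\Delta p}p=\mathbb E\big[(\sigma^2-\tau)(|\xi|^2-n\sigma^{-2})\mid y\big].
$$
Then $\|\kappa\|_1\le C\sqrt n$. For tame $\psi$, integration by parts gives
$$
\mathbb E\,\psi\langle S,\nabla\tau\rangle=\mathbb E\langle\nabla\psi,\nabla\tau\rangle+\mathbb E\,\psi\kappa.\tag{14}
$$
For $\psi=\tau$, the left side is $-\frac12\mathbb E\tau^2\ell=O(\sqrt n)$. Hence $\mathbb E|\nabla\tau|^2\le C\sqrt n$.

Since $m-y=\tau S+\nabla\tau$,
$$
r+\tfrac1n|\tau S+\nabla\tau|^2=\tfrac1n\mathbb E[|\epsilon|^2\mid y]=\tau+\zeta_0,\qquad\|\zeta_0\|_2\le Cn^{-1/2}.
$$
It follows that $r\le K+|\zeta_0|$, and that
$$
\frac{\tau-r}{\tau^2}=Q+\zeta+\zeta',\qquad\zeta=\frac{2\langle S,\nabla\tau\rangle}{n\tau},\qquad\mathbb E\,1_G\zeta^2+\mathbb E|\zeta'|\le Cn^{-1/2}.
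$$
Let $G'=G\cap\{|\zeta|+|\zeta'|\le c_0/2\}$. By Markov's inequality, $\mathbb P(G'^c)\le Cn^{-1/2}$. On $G'$ we have $1-r/\tau\ge c:=c_0/(2K)$, and
$$
\frac r{1-r/\tau}=\frac1{Q+\zeta+\zeta'}-\tau=\frac1Q-\tau-\frac\zeta{Q^2}+O(\zeta^2+|\zeta'|).\tag{15}
$$

Let $\eta=F(Q)$ as in Section A.3, so that $\eta=1/Q$ on $G$. The function $\psi=2\eta^2/\tau$ is bounded and satisfies $\mathbb E|\nabla\psi|^2\le C\sqrt n$. Thus (14) gives $|\mathbb E\,\eta^2\zeta|\le Cn^{-1/2}$. Also $\|\eta^2\zeta\|_2\le Cn^{-1/4}$, so $G'^c$ contributes $O(n^{-1/2})$ to this expectation. Therefore $\mathbb E[1_{G'}\zeta/Q^2]=O(n^{-1/2})$.

Integrate (15) over $G'$, and use $\mathbb E\,r1_{G'^c}\le Cn^{-1/2}$. This gives
$$
\mathbb E\,\frac r{\max(1-r/\tau,\,c)}=\mathbb E[1_G/Q]-\mathbb E\sigma^2+O(n^{-1/2}).
$$
The claim follows from (13) and Proposition 2. ∎

### A.5 Low-dimensional signals and block families

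*Proof that $\mathbb Er^2\le Ck^2/n^2$ in consequence 2.* Let $x_0$ and $\hat x$ be points of the finite set nearest to $x$ and to $y$, respectively. From $|\hat x-y|\le|x_0-y|$ we get
$$
|\hat x-x_0|\le2\sqrt k+2\max_{a\ne x_0}\frac{|\langle\epsilon,a-x_0\rangle|}{|a-x_0|},
$$
where $a$ ranges over the finite set. Given $(x,\theta)$, the maximum involves at most $e^k$ centred Gaussian variables of variance at most $K$. Hence $\mathbb E|\hat x-x|^4\le Ck^2$. Since $nr\le\mathbb E[|\hat x-x|^2\mid y]$, Jensen's inequality gives the bound. ∎

*Proof of Corollary 6.* The constraints of block $B$ involve only the derivatives of $f_B$ with respect to $y_B$. Testing against product functions shows that they hold if and only if they hold for almost every fixed value of the other coordinates $y_{-B}$. Thus $f^{\rm DF}_B(\cdot,y_{-B})$ solves (L-UNSURE) for the conditional density of $y_B$ given $y_{-B}$.

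This density has score $S_B$, and the corresponding posterior mean is $m_B$. The regression defining $f^{\rm loc}$ also separates over blocks. Since $z_B$ is independent of $(x_B,\Sigma_B,y_{-B})$, the conditional model satisfies Assumption A in dimension $b$. Apply Theorem 3 to it, and average over $y_{-B}$ and $B$. ∎

## B Sharpness of the Rate

We use the local limit theorem of Stone (1965). Let $T_n$ be a sum of $n$ independent, identically distributed centred vectors in $\mathbb R^d$, with a density and finite covariance $\Gamma$. Then, for every fixed cube $I$,
$$
\mathbb P(T_n\in t+I)=\operatorname{vol}(I)\,\phi_{n\Gamma}(t)+o(n^{-d/2})\quad\text{uniformly in }t .
$$

*Proof of Proposition 5.* Let $a$ be a large constant and $N=\lceil2^{n/2}e^{-a\sqrt n}\rceil$. Draw a codebook $x_1,\dots,x_N$ independently from $\mathcal N(0,I)$. Given the codebook, define the model as follows. With probability $1/2$, take $x=0$ and $\sigma^2=2$. Otherwise, take a uniform codeword and $\sigma^2=1$. By Markov's inequality, Assumption A holds with $K=4$ outside a set of codebooks of probability at most $e^{-n/2}$.

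Put $\gamma=\phi_{2I}$, and define
$$
u_j(y)=\log\frac{\phi_I(y-x_j)}{N\gamma(y)},\qquad d_j=\nabla u_j=x_j-\frac y2 .
$$
Then
$$
p=\frac\gamma2\Big(1+\sum_je^{u_j}\Big),\qquad S=-\frac y2+\frac{\sum_je^{u_j}d_j}{1+\sum_je^{u_j}}.
$$
Choose a nonzero smooth $\chi\ge0$ supported in $[-1,1]$. The function $U=\gamma\sum_j\chi(u_j)$ has compact support. Put
$$
I_1=\int\langle f^{\rm loc},\nabla U\rangle\,dy,\qquad I_2=\int\frac{|\nabla U|^2}p\,dy .
$$
Since $f^{\rm DF}$ is divergence-free, $I_1\le\|f^{\rm loc}-f^{\rm DF}\|_2\sqrt{I_2}$. Averaging over codebooks gives
$$
\mathbb EI_1\le\big(\mathbb E\|f^{\rm loc}-f^{\rm DF}\|_2^2\big)^{1/2}(\mathbb EI_2)^{1/2}.\tag{16}
$$

Let $\mathbb P_*$ be the joint law of the codebook and $y=x_1+z$. Put $V_j=\chi'(u_j)d_j-\chi(u_j)y/2$, so that $\nabla U=\gamma\sum_jV_j$. By symmetry among the codewords, and by Cauchy–Schwarz for $I_2$,
$$
\mathbb EI_1=\mathbb E_*\big[e^{-u_1}\langle f^{\rm loc},V_1\rangle\big],\qquad\mathbb EI_2\le2\,\mathbb E_*\big[e^{-2u_1}|V_1|^2\big].\tag{17}
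$$
Both integrands vanish outside $H=\{|u_1|\le1\}$.

Under $\mathbb P_*$, the vectors $y\sim\mathcal N(0,2I)$ and $d_1\sim\mathcal N(0,I/2)$ are independent, and
$$
u_1=a\sqrt n+o(1)+\tfrac18|y|^2+\tfrac12\langle y,d_1\rangle-\tfrac12|d_1|^2 .
$$
Let $u'$ be the same expression with an independent copy $d'$ of $d_1$. The coordinate summands of $(u_1,u')$ are centred and have a density. Their variances are $1/2$ and their covariance is $1/8$. The local limit theorem in dimensions one and two gives three facts:

- $\mathbb P_*(H)\sim\lambda_an^{-1/2}$ for some $\lambda_a>0$.
- Given $H$, the variable $u_1$ is asymptotically uniform on $[-1,1]$.
- Given $H$, the variable $u'/\sqrt n$ converges in law to $\mathcal N(3a/4,15/32)$.

We next control the other codewords. By Bayes' formula, for every $\varphi\ge0$,
$$
\mathbb E_*\Big[\sum_{j\ge2}e^{u_j}\varphi(u_j,d_j)\ \Big|\ y,x_1\Big]\le\mathbb E_*[\varphi(u',d')\mid y].
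$$
Thus, given $H$, the probability that some $u_j$ with $j\ge2$ exceeds $n^{1/4}$ is at most $e^{-n^{1/4}}$. Moreover, since $d'$ is independent of $H$,
$$
\mathbb E_*\Big[\sum_{j\ge2}1_{u_j\le n^{1/4}}\,e^{u_j}\Big(1+\frac{|d_j|}{\sqrt n}\Big)\ \Big|\ H\Big]\le2\,\mathbb P_*(u'\le n^{1/4}\mid H)^{1/2}.
$$
The right side tends to zero when first $n\to\infty$ and then $a\to\infty$.

In the same iterated limit, $(|y|^2,\langle y,d_1\rangle,|d_1|^2)/n\to(2,0,\frac12)$ in probability given $H$, because fixed deviations are exponentially rare. With $w=(1+e^{-u_1})^{-1}$, we conclude that, in conditional probability,
$$
S=-\frac y2+wd_1+o(\sqrt n),\qquad f^{\rm loc}=y-\frac{\langle y,S\rangle}{|S|^2}S=\frac{w^2y+2wd_1}{1+w^2}+o(\sqrt n).
$$

The integrands in (17) are bounded by $C(|y|^2+|d_1|^2)$. After division by $n$, they are uniformly integrable given $H$, again by the exponential tails. Therefore $\mathbb EI_2\le Cn\mathbb P_*(H)$ for large $n$. In the iterated limit, with $w=(1+e^{-u})^{-1}$,
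$$
\frac{\mathbb EI_1}{n\mathbb P_*(H)}\to\frac12\int e^{-u}\,\frac{w\chi'(u)-w^2\chi(u)}{1+w^2}\,du=\int\chi(u)\,e^{-u}\,\frac{w^3(1-w)}{(1+w^2)^2}\,du>0 .
$$
The equality follows by integration by parts, using $w'=w(1-w)$.

Fix $a$ sufficiently large. Then (16) gives $\mathbb E\|f^{\rm loc}-f^{\rm DF}\|_2^2\ge c\sqrt n$ for all large $n$. Since $\|f^{\rm loc}-f^{\rm DF}\|_2\le2\|y\|_2$, the codebooks that violate Assumption A contribute $o(1)$ to this average. Some admissible codebook therefore satisfies the claimed bound. ∎
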